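# A Sharp Threshold for the Reproducibility of Small-Step Training in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

As its step size vanishes, stochastic gradient descent (SGD) on a ReLU network approaches the set of solutions of a differential inclusion. We ask when this set is a single trajectory, and what noise selects otherwise. We consider one hidden layer of $p$ neurons, Gaussian initialization, weakly correlated inputs, and an output scale $p^{-\beta}$ between the kernel and mean-field scalings. The answer changes at $\beta=2/3$. Below this exponent, the gradient flow is unique with high probability, up to a horizon that diverges as the inputs decorrelate (for binary labels). Above it, two SGD runs from the same initialization separate with probability tending to one, even at vanishing step size. Langevin dynamics then retains at least $cp^{3\beta-2}$ independent fair coins in its zero-noise limit. At $\beta=2/3$, we compute the limiting probability of uniqueness.

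## 1 Introduction

Much of the theory of neural networks replaces the training algorithm by a gradient flow. For a smooth loss this is justified: the flow is determined by the initialization, and the sampling noise disappears with the step size. How far this picture applies to neural networks is an open question (Elkabetz and Cohen, 2021).

For ReLU networks on finite data, two kinds of results are available: (i) small-step SGD approaches the *set* of solutions of the subgradient flow (Davis et al., 2020; Bianchi et al., 2022), and (ii) the predictions of wide networks have deterministic dynamics in the infinite-width limit (Jacot et al., 2018; Mei et al., 2018). Neither says whether a large, randomly initialized network has one flow trajectory or many. When uniqueness is needed, it is sometimes assumed (Lyu et al., 2021, Assumption 4.6).

We answer this question for weakly correlated data. The answer depends on the output scale $p^{-\beta}$, and it changes inside the range $1/2<\beta<1$, where all scalings have the same infinite-width limit. Our contributions are the following.

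- Our main result is a threshold at $\beta=2/3$. Below it, the flow is unique with high probability on an explicit time interval, and gradient descent, SGD and Langevin dynamics all converge to it. Above it, the probability that two small-step SGD runs agree tends to zero.
- We identify what vanishing Langevin noise selects at the branching points behind this failure. Each neuron concerned tosses an independent fair coin, however unequal its two branches are. In a small network, one such coin decides whether training succeeds.
- At $\beta=2/3$, we show that the probability of uniqueness tends to $e^{-\Lambda}$ for an explicit integral $\Lambda$.

## 2 Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\sigma(z)=\max(z,0)$. The set $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $z<0$, $z=0$ or $z>0$. The positive constants $c,C$ may change from line to line.

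**Loss function.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors with Gram matrix $G$, and the labels form a vector $y\in\mathbb R^n$. For $\beta\in(1/2,1]$ and neurons $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$, let

$$h_\theta(x)=p^{-\beta}\sum_{j=1}^p a_j\sigma(\langle w_j,x\rangle),\qquad r_i=y_i-h_\theta(x_i),\qquad L(\theta)=\frac{|r|^2}{2n}.$$

We set $\kappa=p^{\beta-1}$ and $z_{ji}=\langle w_j,x_i\rangle$. The pair $(j,i)$ is *on its kink* when $z_{ji}=0$.

**Gradient flow.** A *solution* is an absolutely continuous path that satisfies, for almost every $t$,

$$\dot a_j=\frac\kappa n\sum_i r_i\sigma(z_{ji}),\qquad \dot w_j=\frac{\kappa a_j}n\sum_i r_is_{ji}x_i,\qquad s_{ji}\in\partial\sigma(z_{ji}).\tag{1}$$

We call the $s_{ji}$ *gates*. For linearly independent inputs, (1) is the Clarke flow $\dot\theta\in-p\kappa^2\partial L(\theta)$. The factor $p\kappa^2$ makes the residuals evolve in a time of order one.

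**Algorithms.** Let $b(\theta)$ be the right side of (1) with $s_{ji}=\mathbf 1_{z_{ji}>0}$. Gradient descent adds $\eta b(\theta)$ at each step. SGD replaces the average over $i$ by one term, drawn uniformly and independently at each step. Iterate $k$ is placed at time $k\eta$, with linear interpolation. Langevin dynamics is $d\theta=b(\theta)dt+\varepsilon\,dW$, where $W$ is a standard Brownian motion. The next lemma is standard (compare Bianchi et al., 2022).

**Lemma 1.** *For every $\theta(0)$ and $T$, the solutions form a nonempty compact subset of $C([0,T])$. The uniform distance from each of the three algorithms to this set tends to $0$ in probability as $\eta\to0$ or $\varepsilon\to0$.*

**Initialization.** Unless stated otherwise, the coordinates of $\theta(0)$ are independent standard Gaussians. For $\beta<1$, the residuals converge as $p\to\infty$ (Lemma 2) to

$$\bar r(t)=e^{-t\bar K/n}y,\qquad \bar K_{ik}=\mathbb E\big[\sigma(z_i)\sigma(z_k)+G_{ik}\mathbf 1_{z_i>0,\,z_k>0}\big],\quad z\sim\mathcal N(0,G).$$

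**Data.** Define the open cone

$$\mathcal D=\Big\{r\in\mathbb R^n:\ |r_i|>\sum_{k\ne i}|G_{ik}r_k|\ \text{ for all }i\Big\}.$$

**Assumption 1 (Weak correlations).** $y\in\mathcal D$.

**Assumption 2 (One conflicting pair).** Two examples have labels of the same sign and negatively correlated inputs.

Under Assumption 1, $G\,\mathrm{diag}(y)$ is strictly diagonally dominant, so the inputs are linearly independent. Take independent uniform inputs on the sphere and fixed labels $\pm1$. Then Assumption 1 holds with high probability when $d\ge Cn^2\log n$, and Assumption 2 fails with probability at most $2^{1-n/2}$.

**Horizon.** Let $T_0=\inf\{t:\bar r(t)\notin\mathcal D\}$, which is positive under Assumption 1. For labels $\pm1$, we have $T_0\to\infty$ as $G\to I$. Indeed, when $G=I$, the vector $\bar r(t)$ is a positive multiple of $y-(1-e^{-t/2\pi})\bar y\mathbf 1$, where $\bar y$ is the mean label. Its entries never vanish, and $\bar r$ is continuous in $G$. For small enough correlations, $[0,T_0)$ therefore covers any prescribed reduction of the loss.

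**Order of limits.** The data are fixed. We first send $\eta$ or $\varepsilon$ to zero at a fixed initialization, and then let $p$ grow.

### 2.1 Related works

**Uniqueness of ReLU flows.** Eberle et al. (2021) prove uniqueness within a class of solutions when the input distribution has a density, which excludes finite samples. Lyu et al. (2021, Appendix I.2) explain how a flow can branch on a ridge, and discuss non-branching for leaky ReLU on orthogonally separable data. Li et al. (2026) compare the sensitivities of gradient descent and of the flow across isolated activation events.

Boursier et al. (2022) study the flow on orthogonal inputs. Dana et al. (2025) prove global convergence on weakly correlated inputs through a barrier argument: an example's own residual outweighs the interference of the others and keeps a neuron active on it. We use this argument in Proposition 1 and Corollary 1. They also note that, on orthogonal data, a neuron resting on a kink may reactivate along some solutions. These works do not give the probability that the flow of a wide network is unique.

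**Scalings and reproducibility.** The known phase diagram separates lazy from non-lazy training (Chizat et al., 2019; Luo et al., 2021). In our notation that boundary is $\beta=1$. Variability between runs has been measured by Summers and Dinneen (2021), and chaos at large step sizes is studied by Kong and Tao (2020). The variability found here persists at vanishing step size.

**Selection by noise.** Random zero-noise limits of ill-posed equations go back to Bafico and Baldi (1982). The singularity we meet is called a *two-fold* in nonsmooth dynamics (Jeffrey, 2011). Simpson (2014) studies noise at a planar two-fold, and is the closest precedent for our one-dimensional Lemma 5, for which we claim no priority. Our proof of that lemma uses time-reversal duality in the sense of Siegmund (1976). Theorem 2 gives the joint law for many interacting neurons.

## 3 Reproducibility at large width

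### 3.1 Attracting and repelling kinks

Consider two solutions $\theta,\theta'$ in a bounded set. Apart from the gates, everything in (1) is locally Lipschitz. Hence, for a constant $C$ depending on the set,

$$\frac12\frac d{dt}|\theta-\theta'|^2\le C|\theta-\theta'|^2+\frac\kappa n\sum_{j,i}a_jr_i\,(s_{ji}-s'_{ji})(z_{ji}-z'_{ji}).\tag{2}$$

Each product $(s-s')(z-z')$ is nonnegative. We call a pair *attracting* if $a_jr_i<0$ and *repelling* if $a_jr_i>0$. A pair on its kink is *harmless* if it is attracting, or if $\dot z_{ji}>0$ for every admissible choice of gates. A neuron is *steady* along a solution on $[0,T]$ if $a_j$ does not vanish there.

**Proposition 1.** *Suppose the inputs are linearly independent. For almost every $\theta(0)$, the following holds. If a solution satisfies, throughout $[0,T]$,*

1. *$r\in\mathcal D$, and*
2. *every pair on its kink whose neuron is not steady is harmless,*

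*then it is the only solution on $[0,T]$.*

This holds at every width, and steady neurons may cross or slide along any number of kinks. While $r\in\mathcal D$, only output weights that vanish can threaten uniqueness.

### 3.2 The threshold

For two independent SGD runs $\theta^\eta,\tilde\theta^\eta$ from the same initialization, define

$$\mathrm{Rep}_T(\theta(0))=\lim_{\delta\to0}\ \limsup_{\eta\to0}\ \mathbb P\Big(\sup_{t\le T}|\theta^\eta(t)-\tilde\theta^\eta(t)|\le\delta\ \Big|\ \theta(0)\Big).$$

With a smooth activation, this number always equals $1$.

**Theorem 1.** *Suppose Assumption 1, and let $p\to\infty$.*

*(i) If $\beta<2/3$ and $T<T_0$, then with probability tending to $1$ the flow has a unique solution on $[0,T]$. All three algorithms then converge to it, and $\mathrm{Rep}_T=1$.*

*(ii) If $\beta>2/3$, $T>0$ and Assumption 2 holds, then $\mathrm{Rep}_T\to0$ in probability. Moreover, there are $c>0$ and $t_1\le T$, independent of $p$, with the following property. With probability tending to $1$, there are $N\ge cp^{3\beta-2}$ pairs whose gates at time $t_1$ under Langevin dynamics converge in law, as $\varepsilon\to0$, to independent fair coins. In particular, the flow has at least $2^N$ solutions.*

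The separation we exhibit between two runs has order $\kappa^2$ in each affected neuron. It is therefore compatible with a deterministic infinite-width limit of the predictions. At a given width, reducing the step size does not remove it.

### 3.3 Sketch of Proof

**(i) Steady neurons do not branch.** A negative $z_{ji}$ has no influence on the dynamics. Changing its initial value only translates its graph, so for almost every value it reaches zero transversally. If the pair is repelling, the condition $r\in\mathcal D$ prevents it from returning.

**(ii) Sign changes create branches.** An attracting kink can capture a neuron. If $a_j$ then changes sign, the velocities on both sides of the kink reverse together, and the neuron can leave on either side. The side is decided by a bounded number of SGD steps, so it stays random as $\eta\to0$.

**(iii) Counting.** An output weight moves by order $\kappa$, so it changes sign with probability of order $\kappa$. For such a neuron, $\dot w_j$ has order $\kappa|a_j|\approx\kappa^2$, so it meets a kink with probability of order $\kappa^2$. The expected number of branching neurons has order $p\kappa^3=p^{3\beta-2}$.

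## 4 Branching

### 4.1 Law of the selected branch

Fix a pair $(j,i)$ and a sign, and write $a=\pm a_j$ and $u=z_{ji}$. A *zone* with constant $B\ge1$ is an open set of parameters on which:

- the $z_{jk}$, $k\ne i$, have fixed nonzero signs;
- $|r_k|(1+\sigma(z_{jk}))\le B$ for all $k$;
- equation (1) gives, for continuous functions $f,g_+,g_-$ with values in $[\kappa/B,\kappa B]$,

$$\dot a=f(\theta),\qquad \dot u=a\,g_+(\theta)\ \text{ if }u>0,\qquad \dot u=-a\,g_-(\theta)\ \text{ if }u<0.\tag{3}$$

Let $\omega=1/(8B^2)$ and $t_1\le1$. The neuron is *primed* on $[0,t_1]$ if every solution stays in the zone during this interval and

$$a(0)=-A_0,\qquad 0<A_0\le\frac{\kappa t_1}{8B},\qquad |u(0)|\le\omega A_0^2.\tag{4}$$

Its two *exit events* are $E_j^\pm=\{\pm u(t_1)\ge\omega A_0^2/2\}$.

**Theorem 2.** *Fix any data with unit inputs, any width and any initialization. Let $J$ be a set of neurons primed on $[0,t_1]$. Under Langevin dynamics, for every $\xi\in\{+,-\}^J$,*

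$$\lim_{\varepsilon\to0}\mathbb P\Big(\bigcap_{j\in J}E_j^{\xi_j}\Big)=2^{-|J|}.$$

The two sides of the kink are not symmetric. In our application, $g_-/g_+$ has the order of an input correlation and can be arbitrarily small. The two branches can also end very differently.

**Corollary 1.** *Let $p=1$, $n=2$ and $y_1,y_2>0$, and suppose Assumptions 1 and 2. For every initialization in a nonempty open set, there are $c,C>0$ such that, for all large $t$, Langevin dynamics satisfies*

$$\lim_{\varepsilon\to0}\mathbb P\big(L(\theta(t))\le Ce^{-ct}\big)=\lim_{\varepsilon\to0}\mathbb P\big(L(\theta(t))\ge y_1^2/4\big)=\frac12 .$$

### 4.2 The critical scaling

For an example $i$, a number $\alpha_0$ and a vector $z\in\mathbb R^n$ with $z_i=0$, set

$$\alpha(t)=\alpha_0+\frac1n\int_0^t\sum_k\bar r_k\sigma(z_k),\qquad v_0=\frac1n\sum_{k:z_k>0}G_{ik}\bar r_k,\qquad v_1=v_0+\frac{\bar r_i}n.$$

If $v_0v_1<0$ on $[0,T]$ and $\alpha$ has a last zero $\tau$ in $[0,T]$, define

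$$\lambda_i(\alpha_0,z)=\max_{t\le\tau}\Big(-\int_0^t\alpha v_1\Big)+\max_{t\le\tau}\int_0^t\alpha v_0 .$$

Otherwise set $\lambda_i=0$. With $\varphi_G$ the density of $\mathcal N(0,G)$, let

$$\Lambda(T)=\frac1{\sqrt{2\pi}}\sum_i\int_{\{z_i=0\}}\int_{\mathbb R}\lambda_i(\alpha_0,z)\,\varphi_G(z)\,d\alpha_0\,dz .$$

**Theorem 3.** *Let $\beta=2/3$ and $0<T<T_0$, and suppose Assumptions 1 and 2. Suppose that no sum $\sum_{k\in S}G_{ik}\bar r_k(t)$, with $S\neq\emptyset$ and $i\notin S$, vanishes on $[0,T]$. Then $0<\Lambda(T)<\infty$ and*

$$\lim_{p\to\infty}\mathbb P\big(\text{the flow has a unique solution on }[0,T]\big)=e^{-\Lambda(T)}.$$

For almost every dataset, the additional condition holds when $T$ is small enough.

## 5 Conclusion

On weakly correlated data, small-step training of a wide shallow ReLU network is **deterministic for $\beta<2/3$**, up to the horizon $T_0$, and **random for $\beta>2/3$**. The randomness comes from neurons whose output weight changes sign on a kink. Vanishing Langevin noise resolves these events by **independent fair coins**.

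**Future Directions.** Our uniqueness proof stops when the residual leaves $\mathcal D$, and it would be useful to describe the flow afterwards. For SGD, we bound the exit probabilities away from zero but do not compute them. Above the threshold, our results do not cover full-batch gradient descent.

## Organization of the Appendix

Appendix A.1 contains the preliminary estimates. Appendices A.2 to A.6 prove the remaining statements in their order of appearance. Besides textbook stochastic calculus, we use two published facts.

- A differential inclusion whose right side is upper semicontinuous, with nonempty compact convex values, has local solutions. Uniform limits of equi-Lipschitz approximate solutions are solutions (Aubin and Cellina, 1984).
- A stochastic differential equation with bounded measurable drift and nondegenerate additive noise has a pathwise unique strong solution (Veretennikov, 1981).

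## A Proofs

### A.1 Lemmas 1 and 2

**Proof of Lemma 1.** The right side of (1) is upper semicontinuous with compact convex values. For any admissible gates,

$$\langle\theta,\dot\theta\rangle=\frac{2p\kappa^2}n\langle r,y-r\rangle\le\frac{p\kappa^2|y|^2}{2n}.$$

So solutions are global, uniformly bounded and equi-Lipschitz on $[0,T]$, and they form a compact set. The same inequality rules out explosion of Langevin dynamics.

Stop each algorithm when it leaves a ball containing all solutions in its interior. Its martingale part tends uniformly to zero in probability by Doob's inequality, and its drift part is equi-Lipschitz. Along subsequences where the martingale part vanishes almost surely, every limit point solves (1) until it leaves the ball. It therefore never leaves the ball, which proves the claim. ∎

**Lemma 2.** *Fix $T$ and let $R_j=|\theta_j(0)|$. There is $C$, independent of $p$, such that with probability tending to $1$ all solutions satisfy on $[0,T]$*

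$$|\theta_j|\le CR_j,\qquad|\dot a_j|\le C\kappa R_j,\qquad|\dot w_j|\le C\kappa|a_j|,\qquad|r(t)-y|\le Ct+o(1).$$

*On this event, a neuron that is not steady and meets kink $i$ satisfies*

$$|a_j(0)|\le C\kappa R_j,\qquad|z_{ji}(0)|\le C\kappa^2R_j.\tag{5}$$

*If $\beta<1$, then $\sup_{t\le T}|r-\bar r|\to0$ in probability, uniformly over solutions.*

**Proof.** We have $\frac d{dt}\sigma(z_{ji})=s_{ji}\dot z_{ji}$ almost everywhere, because $\dot z_{ji}=0$ almost everywhere on $\{z_{ji}=0\}$. Hence

$$\dot r=-\frac1nKr,\qquad K_{ik}=\frac1p\sum_j\big[\sigma(z_{ji})\sigma(z_{jk})+a_j^2s_{ji}s_{jk}G_{ik}\big].\tag{6}$$

Since $K\succeq0$, the norm $|r|$ is nonincreasing. The initial outputs are centered with variance $p^{1-2\beta}/2$, so $r(0)\to y$ in probability. Equation (1) and Grönwall's lemma give the first three bounds. The fourth follows from $\|K\|\le Cp^{-1}\sum_jR_j^2$ and the law of large numbers.

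If $a_j$ vanishes at some time, then $|a_j|\le C\kappa R_j$ throughout. Thus $|\dot w_j|\le C\kappa^2R_j$, which gives (5).

Finally, a gate can change only if $|z_{ji}(0)|\le C\kappa R_j$. Therefore

$$\|K(t)-K(0)\|\le\frac Cp\sum_jR_j^2\big(\kappa+\mathbf 1_{\min_i|z_{ji}(0)|\le C\kappa R_j}\big).$$

The expectation of the right side vanishes as $\kappa\to0$. Since $K(0)\to\bar K$, Grönwall's lemma applied to (6) concludes. ∎

### A.2 Proposition 1

**The exceptional set.** For a pair $q=(j,i)$, linear independence gives a direction $e_q$ in $w_j$ that increases $z_q$ at unit rate and leaves all other preactivations unchanged. Within $\{z_q<0\}$, the right side of (1) is invariant under translation along $e_q$.

Consider initializations with $z_q(0)<0$ for which the solution is unique up to a finite first zero $\tau$ of $z_q$. We claim that almost all of them satisfy:

- **(P1)** no other preactivation has its first zero at $\tau$;
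- **(P2)** for some $c>0$, a solution $\hat\theta$ with $\hat\theta(\tau)=\theta(\tau)-ce_q$ has $\hat z_q>-c$ on an interval $(\tau,\tau+\delta]$.

Fix a line parallel to $e_q$, parametrized by $\ell=-z_q(0)$. Let $I$ be the set of $\ell>0$ under consideration, with solutions $\theta^\ell$ and first zeros $\tau(\ell)$. For $\ell<\ell'$ in $I$, invariance and uniqueness give

$$\theta^\ell=\theta^{\ell'}+(\ell'-\ell)e_q\quad\text{on }[0,\tau(\ell)].$$

So $\tau(\ell)$ is the first time at which the Lipschitz function $\psi(t)=z_q(\theta^{\ell'}(t))+\ell'$ reaches $\ell$.

A Lipschitz function maps null sets to null sets, and it maps $\{\psi'=0\}$ to a null set. Hence, for almost every $\ell\in I\cap(0,\ell')$, the derivative $\psi'(\tau(\ell))$ exists and is positive, and $\tau(\ell)$ avoids the finitely many first zeros of the other preactivations along $\theta^{\ell'}$. This gives (P1), and (P2) with $c=\ell'-\ell$. Countably many choices of $\ell'$ cover $I$ up to one point.

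The sets involved are Boolean combinations of projections of Borel sets of paths, so they are Lebesgue measurable. Fubini's theorem proves the claim. We discard these null sets for all $q$, together with the initializations that lie on a kink.

**Uniqueness.** Let $\theta$ be the solution in the statement, and let $t^*\le T$ be the largest time up to which all solutions equal $\theta$. Suppose $t^*<T$.

When two solutions start from a common point, pairs off their kinks contribute zero to (2) for a short time. Harmless pairs contribute a nonpositive term: either $a_jr_i<0$, or both gates equal $1$ immediately afterwards.

It remains to treat the repelling pairs of steady neurons. Since $r\in\mathcal D$, no $r_i$ vanishes, so these pairs are repelling on all of $[0,T]$. They obey the barrier

$$z_{ji}>0\quad\Longrightarrow\quad\dot z_{ji}\ge\frac{\kappa|a_j|}n\Big(|r_i|-\sum_{k\ne i}|G_{ik}r_k|\Big)>0.\tag{7}$$

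Those that start positive therefore stay positive. The others that vanish by time $t^*$ have distinct first zeros, by (P1). We show, by induction in the order of these zeros, that every solution has $z_q>0$ just after the first zero $\tau$ of $z_q$.

By the induction hypothesis and (7), $q$ is the only pair on its kink at time $\tau$ that may fail to be harmless. Suppose a solution $\theta'$ has $z'_q\le0$ on some interval $[\tau,\tau+\delta]$. Let $\tilde\theta=\hat\theta+ce_q$, with $\hat\theta$ from (P2).

For small $\delta$, both $\theta'$ and $\tilde\theta$ start from $\theta(\tau)$ and satisfy (1) with $\sigma(z_q)$ replaced by $0$, including inside $r$. The path $\tilde\theta$ uses the gate $\tilde s_q=0$. Inequality (2) also holds for this modified system. Its term of index $q$ is a positive multiple of $s'_q(z'_q-\tilde z_q)$, which is nonpositive since $z'_q\le0\le\tilde z_q$. Grönwall's lemma gives $\theta'=\tilde\theta$, contradicting $\tilde z_q>0$.

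So every solution has $z_q>0$ at times arbitrarily close to $\tau$. Since (7) holds near $\theta(\tau)$, it has $z_q>0$ on an interval $(\tau,\tau+\delta]$, with $\delta$ independent of the solution. This completes the induction.

Just after $t^*$, every term of the sum in (2) is now nonpositive. Uniqueness extends beyond $t^*$, a contradiction. ∎

### A.3 Theorem 1

**Proof of (i).** By Lemma 2, with probability tending to $1$, all solutions have $r\in\mathcal D$ on $[0,T]$. Also $\max_jR_j\le\log p$ with probability tending to $1$. The variables $a_j(0)$ and $z_{ji}(0)$ are independent standard Gaussians, so some pair satisfies (5) with probability at most

$$Cp\kappa^3\log^2p+o(1)=o(1).$$

Outside these events, only steady neurons meet kinks. Proposition 1 and Lemma 1 conclude. ∎

For (ii), we first control a primed neuron away from the zero of $a$. Let $\nu=\kappa\eta$ for SGD and $\nu=(\varepsilon^2/\kappa)^{1/3}$ for Langevin dynamics. In Lemmas 3 and 4, $o(1)$ refers to $\nu\to0$ at a fixed initialization.

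By Lemma 1 and (4), with probability $1-o(1)$ the process stays in the zone until $t_1$, and $a$ reaches $A_0$ before $t_1/2$. The statements below are understood up to the failure of this event.

**Lemma 3.** *There are $\delta,C>0$, depending only on $B$, such that the following holds for $C\nu\le A\le A_0/2$. From any stopping time, each statement fails with conditional probability at most $C\nu/A$.*

*(a) If $|a+2A|\le\delta A$ and $|u|\le\omega(2A)^2$, then $|u|\le\omega A^2$ when $a$ next reaches $-A$.*

*(b) If $|a-A|\le\delta A$ and $\pm u\ge\omega A^2$, then $\pm u\ge\omega(2A)^2$ when $a$ next reaches $2A$.*

**Proof.** Split the increments of $a$ and $u$ into drift and martingale parts, stopped on leaving the zone. Over a time $2BA/\kappa$, the two martingales have variances at most $C\nu A$ and $C\nu A^3$. For SGD, this holds because a step changes $a$ by at most $B\nu$ and $u$ by at most $B\nu|a|$. For Langevin dynamics, both variances are at most $2B\nu^3A$, and $\nu\le A\le1$.

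By Doob's inequality, the martingales stay below $\delta A$ and $\delta A^2$ in absolute value, except with probability $C\nu/(\delta^2A)$. We work on this event and take $\nu\le\delta A$, so that discretization errors are of the same size.

Since $f\ge\kappa/B$, the variable $a$ reaches its target within the allotted time. During this passage,

$$\int|a|f\,dt=\tfrac32A^2+O(\delta)A^2.$$

By (3), the drift moves $|u|$ at speed at least $|a|f/B^2=8\omega|a|f$, downwards in (a) and upwards in (b). If the gate never switches, $|u|$ thus moves by at least $(12\omega-O(\delta))A^2$.

In (a), this exceeds the initial value of $|u|$, so the gate does switch. After its last switch the drift points towards zero, so the final value of $|u|$ is $O(\delta)A^2$. In (b), the martingale is too small to change the sign of $u$, and the displacement gives the claim. It remains to fix $\delta$ small enough. ∎

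Take $M$ large and a dyadic level $A=2^{-l}A_0\in[M\nu,2M\nu)$. Summed over the dyadic levels between $A/2$ and $A_0$, the failure probabilities are at most $C/M$. So (a) carries (4) down to $a=-A$. Likewise, (b) carries an exit at level $A/2$, $A$ or $2A$ up to the event

$$\tilde E^\pm=\{\pm u\ge\omega A_0^2\text{ when }a\text{ first reaches }A_0\}.$$

Along a solution in the zone, $|u|$ increases when $a>0$ and $u\ne0$. Lemma 1 therefore gives $\mathbb P(\tilde E^\pm\setminus E^\pm)=o(1)$.

We now construct zones. By Assumption 2, after relabelling and possibly changing the signs of all labels and output weights, we have $y_1,y_2>0$ and $\rho=-G_{12}>0$. Assumption 1 gives $y_1>\rho y_2$. For small $\delta_1>0$, let

$$\mathcal Z_j=\{|r-y|<\delta_1,\ \ |z_{j1}|<1,\ \ \tfrac12<z_{j2}<2,\ \ z_{jk}<0\text{ for }k\ge3\}.$$

This is a zone for $(j,1)$, with $B$ depending only on the data, $a=a_j$, and

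$$f=\frac\kappa n\big(r_2z_{j2}+r_1\sigma(u)\big),\qquad g_+=\frac\kappa n(r_1-\rho r_2),\qquad g_-=\frac\kappa n\rho r_2 .$$

**Lemma 4.** *Consider SGD and a neuron primed in $\mathcal Z_j$. Given the past at the time when $a$ first reaches $-A_0/2$, each of $\tilde E^+$ and $\tilde E^-$ has probability at least $c_0$, outside an event of probability $o(1)$. The constant $c_0>0$ depends only on the data.*

**Proof.** The first application of Lemma 3(a) fails with probability $o(1)$. Given its success, and for $M$ large, we have $|u|\le\omega A^2$ when $a$ reaches $-A$ with conditional probability at least $1/2$.

Suppose SGD then draws example $2$ repeatedly. Each step gives

$$\Delta a=\nu r_2z_{j2}\ge c\nu,\qquad\Delta u=-\nu a\rho r_2 .$$

So $a$ reaches $2A$ within $CM$ steps, during which $z_{j2}$ changes by $O(A^2)$. Let $\chi$ be the value of $\rho/(2z_{j2})$ at the start of these steps. Then $\chi\ge g_-/(2f)\ge4\omega$. The quantity $u+\chi a^2$ changes by $O(\nu^2+\nu A^3)$ per step, hence by $(O(1/M)+o(1))A^2$ in total. Up to errors of this size,

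$$u\ge(\tfrac34\chi-\omega)A^2\ge2\omega A^2\quad\text{when $a$ reaches }A/2,$$

$$u\le-(3\chi-\omega)A^2\le-11\omega A^2\quad\text{when $a$ reaches }2A.$$

For $M$ large, prescribing the draws until the first of these times yields the hypothesis of Lemma 3(b) at level $A/2$ with sign $+$. Prescribing them until the second yields it at level $2A$ with sign $-$. Each prescription has probability at least $n^{-CM}$. The corresponding exit then follows with conditional probability at least $1/2$. ∎

**Proof of Theorem 1(ii).** Choose $w^*$ with preactivations $(0,1,-1,\dots,-1)$. By Lemma 2, there is $t_1\le\min(T,1)$, independent of $p$, with the following property. With probability tending to $1$, for every $j$ with $|a_j(0)|\le1$ and $|w_j(0)-w^*|\le1/4$, all solutions stay in $\mathcal Z_j$ until $t_1$.

For $A'\le A^*:=\kappa t_1/(16B)$, a neuron is then primed if

$$-a_j(0)\in[A',2A'],\qquad|z_{j1}(0)|\le\omega A'^2,\qquad|w_j(0)-w^*|\le\tfrac14.\tag{8}$$

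The events (8) are independent over $j$ and have probability at least $cA'^3$. Taking $A'=A^*$ gives at least $cp\kappa^3$ primed neurons with probability tending to $1$. Theorem 2, whose proof uses only Lemmas 1, 3 and 5, gives the fair coins. By Lemma 1, each of the $2^N$ sign patterns is realized by a solution.

For SGD, fix an integer $m$ and set $A'_l=(16B^2)^{l-m}A^*$ for $1\le l\le m$. Since $p\kappa^3\to\infty$, with probability tending to $1$ there is a neuron satisfying (8) at each of these levels. Fix such an initialization.

Along any solution, neuron $l$ reaches its level $+A_0$ by time $4BA'_l/\kappa$. Neuron $l+1$ does not reach its level $-A_0/2$ before time $8BA'_l/\kappa$. By Lemma 1, SGD respects this order with probability $1-o(1)$. Applying Lemma 4 successively gives, for any signs $\xi_1,\dots,\xi_m$,

$$\mathbb P\big(\text{none of }E_1^{\xi_1},\dots,E_m^{\xi_m}\text{ occurs}\big)\le(1-c_0)^m+o(1).$$

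Now condition on the second run, and choose $\xi_l$ opposite to the sign of its $l$-th preactivation $u(t_1)$, arbitrarily if that is zero. If some $E_l^{\xi_l}$ occurs, the two runs are at distance at least $\omega(A'_1)^2/2$. Hence $\mathrm{Rep}_T\le(1-c_0)^m$. Since $m$ is arbitrary, $\mathrm{Rep}_T\to0$ in probability. ∎

### A.4 Theorem 2

**Lemma 5.** *Let $\psi$ be bounded and measurable. Let $V$ solve $dV=t\,\psi(V)\,dt+\varepsilon\,dW$ on $[-D,D]$, with $V_{-D}=v$ and $\varepsilon>0$. Then $\mathbb P(V_D>v)=\mathbb P(V_D<v)=1/2$.*

**Proof.** First let $\psi$ be Lipschitz. Solving pathwise gives increasing homeomorphisms $\Phi_-$, from time $-D$ to $0$, and $\Phi_+$, from time $0$ to $D$. They are independent.

If $V$ solves the equation on $[0,D]$, then $Y_t=V_{-t}$ satisfies, on $[-D,0]$,

$$Y_t=Y_{-D}+\int_{-D}^ts\,\psi(Y_s)\,ds+\varepsilon(W_{-t}-W_D).$$

This is the same equation, driven by another Brownian motion. Thus $\Phi_+^{-1}$ has the law of $\Phi_-$.

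Now $V_D>v$ exactly when $\Phi_-(v)>\Phi_+^{-1}(v)$. These two variables are independent and identically distributed, and they have no atoms by Girsanov's theorem. This proves the claim for Lipschitz $\psi$.

In general, approximate $\psi$ almost everywhere by uniformly bounded Lipschitz functions. The Girsanov densities converge in $L^1$, so the probabilities converge. ∎

**Proof of Theorem 2.** Here $p$ is fixed, and constants may depend on it. Fix $M$ large. For each $j\in J$, choose a dyadic level $A\in[M\nu,2M\nu)$ as above, and let $\tau_j$ be the first time $a$ reaches $-A$. By Lemma 3(a),

$$|u(\tau_j)|\le\omega A^2\tag{9}$$

with probability at least $1-C/M-o(1)$.

*Freezing the coefficients.* Let $\hat f,\hat g_\pm$ be the coefficients of (3) at time $\tau_j$, and let $D=A/\hat f$. If the process leaves the zone or reaches time $t_1$ first, which has probability $o(1)$, we take $\tau_j$ to be that time and set the three coefficients to $\kappa$.

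On the window $[\tau_j,\tau_j+2D]$, the coefficients change by $o(1)$ and the noise in $a$ has order $\nu^2$. So, uniformly in probability,

$$a(t)=\hat f\cdot(t-\tau_j-D)+o(\nu).$$

Along the actual path, the drift of $u$ therefore differs by $o(\nu)$ from

$$(t-\tau_j-D)\,\psi_j(u),\qquad\psi_j(u)=\hat f\,(\hat g_+\mathbf 1_{u>0}-\hat g_-\mathbf 1_{u\le0}).\tag{10}$$

The time integral of the squared difference, divided by $\varepsilon^2=\kappa\nu^3$, tends to zero in probability.

We apply Girsanov's theorem to remove these differences for all $j\in J$ at once. We stop the correction if the sum of the normalized integrals reaches a deterministic bound that tends to zero slowly enough. This gives a measure $\mathbb Q$ at total variation distance $o(1)$ from $\mathbb P$.

Under $\mathbb Q$, with probability $1-o(1)$, each $u$ coincides on its window with the strong solution $V_j$ of the equation with drift (10), started from $u(\tau_j)$. The driving Brownian motions $W_j$ are independent, since they belong to different neurons.

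*Independence.* Let $\zeta_j$ be the sign of $V_j(\tau_j+2D)-V_j(\tau_j)$. By Lemma 5, it is uniform given $\mathcal F_{\tau_j}$. It depends only on $\mathcal F_{\tau_j}$ and on the later increments of $W_j$. By martingale representation, $\mathbb E_{\mathbb Q}[\zeta_j\mid\mathcal F_t]$ is a stochastic integral against $W_j$ alone, started at zero.

These bounded martingales have zero mutual brackets, so their products are martingales. Hence $\mathbb E_{\mathbb Q}\prod_{j\in J'}\zeta_j=0$ for every nonempty $J'\subset J$. The $\zeta_j$ are thus independent and uniform under $\mathbb Q$, whether or not the windows overlap.

*Exit.* Tanaka's formula on the second half of the window gives

$$|V_j(\tau_j+2D)|\ge\tfrac12\hat f\min(\hat g_+,\hat g_-)D^2+\varepsilon Z\ge4\omega A^2+\varepsilon Z,$$

where $Z$ is conditionally centered with variance $D$. By Chebyshev's inequality, the left side is at least $3\omega A^2$, except with probability $C/M^3$. Together with (9), this shows that $\zeta_ju\ge\omega A^2$ at the end of the window, where $a=A+o(\nu)$.

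Lemma 3(b), applied under $\mathbb P$, now gives $E_j^{\zeta_j}$ with probability at least $1-C/M-o(1)$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

### A.5 Corollary 1

Take $t_1$ small, and consider the open set

$$-\frac{t_1}{8B}<a<0,\qquad|z_1|<\omega a^2,\qquad|w-w^*|<\tfrac14 .$$

Since $|r-y|\le C|a|$ and velocities are bounded, all solutions from this set stay in $\mathcal Z_1$ until $t_1$. The neuron is therefore primed. By Theorem 2 and Lemma 1, it suffices to follow the solutions after $t_1$, where $a>0$ and $z_2>0$.

*Suppose $z_1(t_1)<0$.* While $z_1<0<z_2$, equation (6) gives $\dot r_2=-\frac12(z_2^2+a^2)r_2$, so $r_2$ stays positive. Then $a$ and $z_2$ increase and $z_1$ decreases. The pattern persists forever, and $L\ge y_1^2/4$.

*Suppose $z_1(t_1)>0$.* We follow the barrier and Polyak–Łojasiewicz argument of Dana et al. (2025). The loss equalled $|y|^2/4$ when $a$ crossed zero, and then strictly decreased because $\dot a>0$. After $t_1$, the norm $|y-r|$ is therefore bounded below, and so is $a|w|$. Since $a^2-|w|^2$ is conserved by (1), we get $a\ge c>0$.

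Because $r_2s_2\le y_2$, whenever $z_1>0$ we have

$$\dot z_1\ge\frac a2(y_1-az_1-\rho y_2).$$

This is positive for small $z_1$, so $z_1$ stays positive. The same argument applies to $z_2$. Thus $K\succeq c^2G$ in (6), and the loss decays exponentially. The constants are uniform over the compact set of solutions with $z_1(t_1)\ge\omega A_0^2/4$. ∎

### A.6 Theorem 3

Here $p\kappa^3=1$. For each $i$, consider the points

$$(\alpha_0,u_0,z)=\big(a_j(0)/\kappa,\ z_{ji}(0)/\kappa^2,\ (z_{jk}(0))_{k\ne i}\big),\qquad1\le j\le p.$$

Restrict them to compact sets on which the $z_k$, $k\neq i$, stay away from zero. Since the neurons are independent, these point processes converge to independent Poisson processes of intensity $(2\pi)^{-1/2}\varphi_G(z)\,d\alpha_0\,du_0\,dz$, where $z_i=0$.

By Proposition 1 and Lemma 2, only pairs satisfying (5) can obstruct uniqueness. Integrating first over $a_j(0)$ and $z_{ji}(0)$ shows that their expected number is bounded. It also shows that the expected number of them with $R_j>M$ or $\min_{k\ne i}|z_{jk}(0)|<1/M$ tends to zero as $M\to\infty$, uniformly for large $p$. We may thus work on a compact set as above. It then suffices to classify almost every point, in a way that is stable under small perturbations of the point and of $\bar r$.

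For large $p$, the corresponding neuron can meet only kink $i$. Uniformly over solutions, $a_j/\kappa$ converges to $\alpha$ in $C^1([0,T])$. The variable $z_{ji}/\kappa^2$ has velocity $(a_j/\kappa)(v_1+o(1))$ on the positive side and $(a_j/\kappa)(v_0+o(1))$ on the negative side.

For almost every $\alpha_0$, the zeros of $\alpha$ in $[0,T]$ are simple and interior, by Sard's lemma. If there are none, the neuron is steady. Otherwise some $z_k$ is positive, so $v_0$ has a constant nonzero sign by hypothesis. The function $v_1$ has the sign of $\bar r_i$, because $\bar r\in\mathcal D$.

*Case $v_0v_1>0$.* Between zeros of $\alpha$, both one-sided velocities have the same strict sign. The limiting scalar equation is therefore uniquely solvable in both time directions. Only finitely many $u_0$ lead to the kink at a zero of $\alpha$. For every other $u_0$ and large $p$, the neuron meets its kink only when $a_j\ne0$. The pair is then attracting or has two positive one-sided velocities, so it is harmless.

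*Case $v_0v_1<0$.* When the pair is repelling, the neuron moves away from the kink on either side. When it is attracting, the neuron moves towards the kink and, once there, stays until the next zero of $a_j$. Let $\tau$ be the last zero of $\alpha$, and consider the interval

$$-\max_{t\le\tau}\int_0^t\alpha v_0<u_0<\max_{t\le\tau}\Big(-\int_0^t\alpha v_1\Big),\tag{11}$$

whose length is $\lambda_i(\alpha_0,z)$.

If $u_0$ lies strictly beyond one of the two endpoints, then for large $p$ the neuron avoids the kink until after the last zero of $a_j$. It can later meet the kink only while attracting, so the pair is harmless.

If (11) holds, then for large $p$ every solution reaches $a_j=z_{ji}=0$ before $T$, at a time when the pair turns from attracting to repelling. From that state, solve (1) once with $(\sigma(z_{ji}),s_{ji})$ replaced by $(z_{ji},1)$, and once with it replaced by $(0,0)$. Immediately afterwards, the first path has $z_{ji}>0$ and the second has $z_{ji}<0$. Both therefore solve (1), and uniqueness fails.

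Up to an event of vanishing probability, uniqueness thus holds exactly when no point falls in the regions (11). Their total intensity is $\Lambda(T)$, which gives the limit $e^{-\Lambda(T)}$.

Finally, $\lambda_i$ vanishes unless $|\alpha_0|\le C|z|$, and $\lambda_i\le C|z|$, so $\Lambda(T)<\infty$. With the normalization of A.3, we have $\lambda_1>0$ for $z$ near $(0,1,-1,\dots,-1)$ and small $\alpha_0<0$. Hence $\Lambda(T)>0$. ∎
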